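\documentclass[final,3p,times]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}
\biboptions{sort&compress}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}

\begin{frontmatter}

\title{A short proof of a two-level convergence theorem for multigrid-reduction-in-time
with simultaneously diagonalizable time-dependent propagators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Yue, Pan, Zhou, Weng, Shu and Tang [arXiv:1906.06829] analyzed two-level multigrid-reduction-in-time
(MGRIT) with FCF-relaxation for time-dependent, simultaneously diagonalizable propagators.
They expressed the norm of the residual propagator at the coarse points through the smallest eigenvalues
of certain tridiagonal matrices, when these are defined, and bounded it under a temporal eigenvalue
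approximation property (TEAP). We derive both results from one scalar recurrence.
The norm formula is a Rayleigh quotient, and the bound is a sum of two-term Cauchy--Schwarz inequalities.
No explicit inverse, pseudoinverse or Gershgorin estimate is needed, and stability of the propagators is not used.
The bound requires two conditions that the original statement leaves implicit: a constraint on the last
TEAP constant, and positivity of the denominators. We show that it is false without either of them.
We also determine the best enlargement of given TEAP constants, for which the denominators are always positive.
\end{abstract}

\begin{keyword}
multigrid-in-time, FCF-relaxation, two-level convergence, time-dependent propagators,
temporal eigenvalue approximation property.
\end{keyword}

\end{frontmatter}

\section{Introduction}

Evolution problems are increasingly solved on machines with more processors than a spatial
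decomposition can occupy, which has drawn attention to algorithms that are also parallel in time.
This paper deals with the convergence of one such algorithm for linear one-step schemes
\begin{equation}\label{eq-scheme}
  \mathcal{U}_0=\mathcal{G}_0,\qquad
  \mathcal{U}_j-\Psi_j\,\mathcal{U}_{j-1}=\mathcal{G}_j,\quad j=1,\cdots,N.
\end{equation}
The propagators $\Psi_j\in\mathbb{C}^{n\times n}$ may change from step to step, as they do when an
unsteady fractional Laplacian problem is discretized on a graded temporal mesh.

Parareal \cite{lmt} and multigrid-reduction-in-time (MGRIT) \cite{falgout} solve \eqref{eq-scheme}
by alternating parallel relaxation with correction on a coarse temporal mesh.
Gander and Vandewalle \cite{gv} obtained linear and superlinear convergence bounds for parareal.
Dobrev et al.\ \cite{dobrev} bounded the two-level convergence factor of MGRIT for time-independent
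propagators, and Yue et al.\ \cite{yue19} considered time-dependent ones. Both works assume unitary diagonalization.
Southworth \cite{southworth} dispensed with this assumption by means of pseudoinverses and temporal
approximation properties, and also treated F-relaxation with time-dependent propagators.
The corresponding result for FCF-relaxation is the main theorem of Yue, Pan, Zhou, Weng, Shu and Tang
\cite[Theorem 1]{source}. For simultaneously diagonalizable propagators, it gives an exact formula for
the norm of the residual propagator at the coarse points, an upper bound under a temporal eigenvalue
approximation property (TEAP), and a convergence criterion.

The proof in \cite{source} writes out the inverse of the coarse-grid operator and the entries of the
residual propagator, factors the latter into three matrices, and constructs its Moore--Penrose pseudoinverse.
It then forms a tridiagonal matrix and estimates its Gershgorin discs.
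The closest simplification that we know is due to Southworth, Mitchell, Hessenthaler and Danieli
\cite[Section 2.2]{smhd}, who replace the pseudoinverse by the bidiagonal inverse of a submatrix.
They carry this out for F-relaxation and for the FCF error propagator, and note that the FCF residual
propagator is more complicated but can be handled similarly. This shortens the route to the norm formula,
but leaves the time-dependent TEAP bound to be proved separately.

We prove the whole theorem from the recurrence $x_k=b_ky_k+p_kx_{k+1}$, which describes the action of the
residual propagator on a row vector in one eigenmode. Solving it for $y_k$ gives the norm formula.
Squaring it gives the TEAP bound, independently of the norm formula and of the tridiagonal matrix.
As in \cite{source}, the quantities by which the formulas divide must be nonzero.
The bound also needs a constraint on the last TEAP constant and positive denominators.
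These two conditions are not printed in \cite[Theorem 1]{source}, and we show that the bound fails without either one.

The reduction to eigenmodes is standard \cite{dobrev,southworth}, and the recurrence expresses the same
bidiagonal structure that is exploited in \cite{southworth,source,smhd}.
Summing weighted one-step inequalities, often after passing to the adjoint, is a classical way to prove
inequalities of Hardy type; see \cite[Theorem 326]{hlp} and Gao \cite{gao08,gao13}.
A related coercivity argument for parareal with time-independent propagators is given by
Jimenez-Ciga et al.\ \cite{jimenez}. Our contribution is to observe that the TEAP is exactly the hypothesis
of such a one-step inequality, and that its constants supply the weights.

Section \ref{sec2} describes the iteration and fixes the notation.
Section \ref{sec3} contains the proof, the best choice of TEAP constants and an application to the backward Euler scheme.
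Section \ref{sec4} tests the hypotheses on a scalar example, and Section \ref{sec5} concludes.

\section{Mathematical preliminaries}\label{sec2}

Here we recall the operator to be estimated and the quantities that appear in the theorem.
Throughout, $\|\cdot\|$ denotes the Euclidean norm or the matrix norm that it induces.

\subsection{The two-level MGRIT algorithm using FCF-relaxation}\label{sec2-1}

Let $N=mN_c$ with integers $m,N_c\ge2$. The indices $0,m,\cdots,N$ are the C-points and the others are the F-points.
For $k=1,\cdots,N_c$, let $\Phi_k$ be a coarse propagator approximating
$\mathcal{B}_k=\Psi_{km}\cdots\Psi_{(k-1)m+1}$. On block vectors $v=(v_0,\cdots,v_{N_c})$, define
\begin{equation*}
  (\mathcal{A}_\Delta v)_0=(\mathcal{S}_\Delta v)_0=v_0,\qquad
  (\mathcal{A}_\Delta v)_k=v_k-\mathcal{B}_kv_{k-1},\qquad
  (\mathcal{S}_\Delta v)_k=v_k-\Phi_kv_{k-1}.
\end{equation*}

An F-relaxation enforces \eqref{eq-scheme} at the F-points and keeps the C-values $v$ fixed.
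Afterwards the residual vanishes at the F-points and equals $r=g-\mathcal{A}_\Delta v$ at the C-points,
where $g$ does not depend on the iterate. A two-level cycle begins with an F-relaxation.
It then performs the C-relaxation $v\leftarrow v+r$ and the coarse-grid correction
$v\leftarrow v+\mathcal{S}_\Delta^{-1}r$, each with the current residual and each followed by an F-relaxation.
If $r^{(0)}$ is the residual after the very first F-relaxation and $r^{(i)}$ is the residual after $i$ cycles, then
\begin{equation}\label{eq-T}
  r^{(i+1)}=\mathcal{T}r^{(i)},\qquad
  \mathcal{T}=(I-\mathcal{A}_\Delta\mathcal{S}_\Delta^{-1})(I-\mathcal{A}_\Delta).
\end{equation}
This is the operator $\mathcal{T}_\Psi^\Phi$ of \cite{source}.
It is strictly block lower triangular, so the iteration always reaches the solution of \eqref{eq-scheme}
in finitely many cycles. The purpose of a convergence criterion is therefore to guarantee that every cycle reduces the residual.

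\subsection{The tridiagonal matrix and the TEAP}\label{sec2-2}

Suppose that one invertible matrix $\mathcal{X}$ diagonalizes all the propagators:
\begin{equation}\label{eq-diag}
  \mathcal{X}^{-1}\Psi_j\mathcal{X}=\operatorname{diag}(\lambda_j^{(1)},\cdots,\lambda_j^{(n)}),\qquad
  \mathcal{X}^{-1}\Phi_k\mathcal{X}=\operatorname{diag}(\mu_k^{(1)},\cdots,\mu_k^{(n)}).
\end{equation}
We use the norm $\|v\|_{\mathcal{X}}^2=\sum_k\|\mathcal{X}^{-1}v_k\|^2$ and its induced operator norm.
This is the $(\tilde{\mathcal{X}}_s\tilde{\mathcal{X}}_s^*)^{-1}$-norm of \cite{source}.
The quantities below depend on the eigenmode $\omega\in\{1,\cdots,n\}$, which we display only when modes are compared. Put
\begin{equation*}
  a_k=\lambda_{km}\cdots\lambda_{(k-1)m+1},\quad k=1,\cdots,N_c,
\end{equation*}
and suppose that $a_1,\cdots,a_{N_c-1}$ are nonzero. Define
\begin{equation*}
  b_k=a_{k-1}(a_k-\mu_k)\quad(2\le k\le N_c),\qquad
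  p_k=\frac{\mu_ka_{k-1}}{a_k}\quad(2\le k<N_c),\qquad p_{N_c}=0,\qquad q_k=|p_k|.
\end{equation*}

When all the $b_k$ are nonzero, let $H$ be the Hermitian tridiagonal matrix, indexed by $2,\cdots,N_c$, with
\begin{equation*}
  H_{22}=\zeta_2,\qquad H_{k+1,k+1}=\theta_k+\zeta_{k+1},\qquad H_{k,k+1}=-\rho_k\qquad(2\le k<N_c),
\end{equation*}
where
\begin{equation*}
  \zeta_k=\frac{1}{|b_k|^2},\qquad
  \rho_k=\frac{\bar{\mu}_k}{\bar{a}_ka_{k-1}|a_k-\mu_k|^2}=\frac{\bar{p}_k}{|b_k|^2},\qquad
  \theta_k=\frac{|\mu_k|^2}{|a_k|^2|a_k-\mu_k|^2}=\frac{|p_k|^2}{|b_k|^2}.
\end{equation*}
This is the matrix \cite[(3.7)]{source}. Expanding the squares shows that, for a row vector $x=(x_2,\cdots,x_{N_c})$,
\begin{equation}\label{eq-H}
  xHx^*=\sum_{k=2}^{N_c}\frac{|x_k-p_kx_{k+1}|^2}{|b_k|^2},\qquad x_{N_c+1}:=0.
\end{equation}

We say that the TEAP holds with positive constants $\delta_2,\cdots,\delta_{N_c}$ if
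\begin{equation}\label{eq-teap}
  |b_k|^2\le\delta_k(1-q_k),\qquad k=2,\cdots,N_c.
\end{equation}
For $k<N_c$, division by $|a_{k-1}|^2$ gives the form used in \cite[(3.8)]{source},
\begin{equation}\label{eq-teap-old}
  |a_k-\mu_k|^2\le\delta_k\Big(\frac{1}{|a_{k-1}|^2}-\frac{|\mu_k|}{|a_ka_{k-1}|}\Big).
\end{equation}
For $k=N_c$ we require only $|b_{N_c}|^2\le\delta_{N_c}$, which is implied by \eqref{eq-teap-old} at that index.
Finally, set
\begin{equation}\label{eq-gamma}
  \gamma_2=\frac{1}{\delta_2},\qquad
  \gamma_{k+1}=\frac{1}{\delta_{k+1}}-\frac{q_k}{\delta_k}
  =\frac{\delta_k|a_k|-\delta_{k+1}|\mu_k||a_{k-1}|}{\delta_{k+1}\delta_k|a_k|}\qquad(2\le k<N_c).
\end{equation}

\section{The two-level convergence upper bound}\label{sec3}

We first prove the theorem of \cite{source}, then optimize its constants, and finally check its hypotheses
for the backward Euler scheme.

\subsection{A short two-level convergence analysis}\label{sec3-1}

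The proof has three stages, in the setting of Subsection \ref{sec2-2}.

\begin{description}

\item[S1] (The recurrence.)
The substitution $v_k\mapsto\mathcal{X}^{-1}v_k$ makes the norm Euclidean and every block diagonal.
Hence $\|\mathcal{T}\|_{\mathcal{X}}=\max_\omega\|T^{(\omega)}\|$, where $T=(I-AS^{-1})(I-A)$, and $A$ and $S$ are
the unit lower bidiagonal matrices whose $(k,k-1)$ entries are $-a_k$ and $-\mu_k$, respectively. Fix a mode.

Given a row vector $y=(y_0,\cdots,y_{N_c})$, let $z=y(I-AS^{-1})$. The equation $zS=y(S-A)$ reads
\begin{equation*}
  z_{N_c}=0,\qquad z_{k-1}=(a_k-\mu_k)y_k+\mu_kz_k\quad(1\le k\le N_c).
\end{equation*}
Put $x_k=a_{k-1}z_{k-1}$ for $2\le k\le N_c+1$. Then $yT=z(I-A)=(x_2,\cdots,x_{N_c},0,0)$,
and multiplying the last equation by $a_{k-1}$ gives
\begin{equation}\label{eq-rec}
  x_k=b_ky_k+p_kx_{k+1}\quad(2\le k\le N_c),\qquad x_{N_c+1}=0.
\end{equation}
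The entries $y_0$ and $y_1$ do not occur, so we discard them. With $x=(x_2,\cdots,x_{N_c})$ and
$y=(y_2,\cdots,y_{N_c})$, we have $\|T\|=\max_{y\ne0}\|x\|/\|y\|$.

\item[S2] (The exact norm.)
If all the $b_k$ are nonzero, then \eqref{eq-rec} is a bijection between $y$ and $x$,
and \eqref{eq-H} says that $xHx^*=\|y\|^2$. Thus $H$ is positive definite, and its smallest eigenvalue is
\begin{equation*}
  \min_{x\ne0}\frac{xHx^*}{\|x\|^2}=\min_{y\ne0}\frac{\|y\|^2}{\|x\|^2}=\frac{1}{\|T\|^2}.
\end{equation*}

\item[S3] (The upper bound.)
If the TEAP holds, then $q_k\le1$. By \eqref{eq-rec}, \eqref{eq-teap} and the Cauchy--Schwarz inequality
with the unit vector $(\sqrt{1-q_k},\sqrt{q_k})$,
\begin{equation*}
  |x_k|^2\le\Big(\sqrt{1-q_k}\cdot\sqrt{\delta_k}\,|y_k|+\sqrt{q_k}\cdot\sqrt{q_k}\,|x_{k+1}|\Big)^2
  \le\delta_k|y_k|^2+q_k|x_{k+1}|^2.
\end{equation*}
Divide by $\delta_k$ and sum over $k$. Since $x_{N_c+1}=0$, we obtain
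\begin{equation*}
  \sum_{k=2}^{N_c}\gamma_k|x_k|^2\le\|y\|^2.
\end{equation*}
If all the $\gamma_k$ are positive, it follows that $\|T\|^2\le\max_k1/\gamma_k$.

\end{description}

Taking the maximum over the modes and using \eqref{eq-T}, we have proved the following theorem.

\begin{theorem}[{cf.\ \cite[Theorem 1]{source}}]\label{thm-1}
Suppose that \eqref{eq-diag} holds and that $a_1,\cdots,a_{N_c-1}$ are nonzero in every mode.
\begin{enumerate}
\item[(i)] If $a_k\ne\mu_k$ for $k=2,\cdots,N_c$ in every mode, then each $H^{(\omega)}$ is positive definite.
With $\sigma_{\min}^{(\omega)}$ denoting its smallest eigenvalue,
\begin{equation*}
  \|\mathcal{T}\|_{\mathcal{X}}=\frac{1}{\min\limits_\omega\sqrt{\sigma_{\min}^{(\omega)}}}.
\end{equation*}
\item[(ii)] If, in every mode, the TEAP \eqref{eq-teap} holds and the numbers $\gamma_k$ in \eqref{eq-gamma} are positive, then
\begin{equation}\label{eq-bound}
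  \|\mathcal{T}\|_{\mathcal{X}}^2\le\kappa:=\max_\omega\max\left\{\delta_2^{(\omega)},\
  \max_{2\le k<N_c}\frac{\delta_{k+1}^{(\omega)}\delta_k^{(\omega)}|a_k^{(\omega)}|}
  {\delta_k^{(\omega)}|a_k^{(\omega)}|-\delta_{k+1}^{(\omega)}|\mu_k^{(\omega)}||a_{k-1}^{(\omega)}|}\right\}.
\end{equation}
\item[(iii)] Under the hypotheses of (ii), if every $\delta_2^{(\omega)}$ and every quotient in \eqref{eq-bound}
is less than one, then the two-level iteration converges with
$\|r^{(i+1)}\|_{\mathcal{X}}\le\sqrt{\kappa}\,\|r^{(i)}\|_{\mathcal{X}}$ for all $i\ge0$, where $\kappa<1$.
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem-1}
The three conclusions are those of \cite[Theorem 1]{source}. The nonvanishing assumptions say only that
$H$ and the right-hand side of \eqref{eq-teap-old} are defined. Two conditions have been made explicit.
First, the bound \cite[(3.9)]{source} contains $\delta_{N_c}$, although constants are introduced there only
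for $k<N_c$. We have supplied a condition on it in \eqref{eq-teap}.
Second, $\gamma_k>0$ means that the denominators in \eqref{eq-bound} are positive. The original proof needs this
as well, when it takes reciprocals of its Gershgorin lower bounds.
Example \ref{ex-1} shows that \eqref{eq-bound} is false if either condition is dropped.
\end{remark}

\begin{remark}
The strong stability $\|\Psi_j\|<1$, $\|\Phi_k\|<1$ assumed in \cite{source} was not used.
Moreover, Stage \textbf{S3} does not depend on Stage \textbf{S2}, so parts (ii) and (iii) do not require
the invertibility of $\mathcal{B}_k-\Phi_k$ assumed in the original proof.
\end{remark}

\subsection{The best choice of TEAP constants}

The TEAP remains valid when its constants are enlarged. This freedom can always be used to make the
$\gamma_k$ positive, and the best enlargement is explicit. The following result is a complement to
Theorem \ref{thm-1} and plays no part in its proof.

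\begin{theorem}\label{thm-2}
Suppose that \eqref{eq-diag} holds and that, in every mode, $a_1,\cdots,a_{N_c-1}$ are nonzero and
the TEAP \eqref{eq-teap} holds. Define $s_2=1$ and $s_{k+1}=1+q_ks_k$ for $2\le k<N_c$. Then
\begin{equation}\label{eq-best}
  \|\mathcal{T}\|_{\mathcal{X}}^2\le C:=\max_\omega\max_{2\le k\le N_c}\delta_k^{(\omega)}s_k^{(\omega)}.
\end{equation}
Moreover, $C$ is the least value of the bound \eqref{eq-bound} over all constants
$\delta_k'\ge\delta_k$ whose associated numbers $\gamma_k'$ are positive.
\end{theorem}

\begin{proof}
The constants $\delta_k'=C/s_k\ge\delta_k$ satisfy the TEAP and give $\gamma_k'=1/C$ for every $k$.
For them, \eqref{eq-bound} is \eqref{eq-best}.
Conversely, let $\delta_k'\ge\delta_k$ be any constants with positive $\gamma_k'$, and let $\kappa'$ be the
resulting bound, so that $\kappa'\gamma_k'\ge1$. Then $s_2\le\kappa'/\delta_2'$, and $s_k\le\kappa'/\delta_k'$ implies
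\begin{equation*}
  s_{k+1}=1+q_ks_k\le\kappa'\gamma_{k+1}'+\frac{\kappa'q_k}{\delta_k'}=\frac{\kappa'}{\delta_{k+1}'}.
\end{equation*}
By induction, $\delta_ks_k\le\delta_k's_k\le\kappa'$ for all $k$ and all modes. Hence $C\le\kappa'$.
\end{proof}

\subsection{Specific application}

Let $M$ and $Q$ be real symmetric positive definite matrices, let $\tau_j>0$ be the fine time-step sizes,
and put $\tilde{\tau}_k=\tau_{(k-1)m+1}+\cdots+\tau_{km}$. The backward Euler propagators
\begin{equation*}
  \Psi_j=(M+\tau_jQ)^{-1}M,\qquad\Phi_k=(M+\tilde{\tau}_kQ)^{-1}M
\end{equation*}
include those used for the fractional Laplacian in \cite{source}.
Choose a real $\mathcal{X}$ with $\mathcal{X}^TM\mathcal{X}=I$ and
$\mathcal{X}^TQ\mathcal{X}=\operatorname{diag}(\xi^{(1)},\cdots,\xi^{(n)})$.
Then $\|v\|_{\mathcal{X}}^2=\sum_kv_k^*Mv_k$, and \eqref{eq-diag} holds with
$\lambda_j=(1+\tau_j\xi)^{-1}$ and $\mu_k=(1+\tilde{\tau}_k\xi)^{-1}$. Since $\xi>0$ and $m\ge2$,
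\begin{equation*}
  \prod_{j=(k-1)m+1}^{km}(1+\tau_j\xi)>1+\tilde{\tau}_k\xi>1,\qquad\text{so that}\qquad 0<a_k<\mu_k<1.
\end{equation*}
Theorem \ref{thm-1}(i) therefore applies on every temporal mesh.
TEAP constants exist precisely when $\mu_ka_{k-1}<a_k$ for $2\le k<N_c$ in every mode.
On a uniform mesh, where $a_k=a$ and $\mu_k=\mu$, we may take $\delta_k=a^2(\mu-a)^2/(1-\mu)$.
Then \eqref{eq-bound} becomes
\begin{equation*}
  \|\mathcal{T}\|_{\mathcal{X}}\le\max_\omega\frac{a^{(\omega)}(\mu^{(\omega)}-a^{(\omega)})}{1-\mu^{(\omega)}},
\end{equation*}
which is the familiar time-independent estimate \cite{dobrev,southworth}.

\section{Numerical examples}\label{sec4}

The following examples can be checked by hand. In both, $n=1$, $N_c=3$, and the propagators are the strongly stable scalars
\begin{equation*}
  \Psi_j=0.9^{1/m},\qquad\Phi_1=\Phi_2=0.8,\qquad\Phi_3=-0.5.
\end{equation*}
Thus $a_k=0.9$, $b_2=0.09$, $b_3=1.26$ and $p_2=0.8$. For $(y_2,y_3)=(0,1)$, the recurrence \eqref{eq-rec}
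gives $(x_2,x_3)=(1.008,1.26)$, so $\|\mathcal{T}\|^2>2.6$.

\begin{example}\label{ex-1}
The two conditions of Remark \ref{rem-1} are needed. Take $\delta_2=1/2$, which satisfies \eqref{eq-teap} at $k=2$.
\begin{itemize}
\item If $\delta_3$ is unconstrained, take $\delta_3=1/4$. Then $\gamma_2=2$ and $\gamma_3=2.4$ are positive.
\item If negative denominators are allowed, take $\delta_3=4$. Then \eqref{eq-teap}, and even \eqref{eq-teap-old},
holds at $k=3$, while $\gamma_3=-1.35$.
\end{itemize}
In both cases the right-hand side of \eqref{eq-bound} is $1/2$, although $\|\mathcal{T}\|^2>2.6$.
\end{example}

\begin{example}
The smallest TEAP constants are $\delta_2=0.0405$ and $\delta_3=1.5876$. They give $\gamma_3<0$, so
Theorem \ref{thm-1}(ii) does not apply to them directly. Theorem \ref{thm-2} applies with $s_3=1.8$ and yields
$\|\mathcal{T}\|^2\le2.85768$, which is within ten percent of the lower bound $2.6$.
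\end{example}

\section{Conclusions}\label{sec5}

For simultaneously diagonalizable propagators, and under the conditions stated in Theorem \ref{thm-1},
the norm formula, the TEAP bound and the convergence criterion of \cite{source} all follow from the recurrence
\eqref{eq-rec}. The only tools are the Rayleigh quotient and the Cauchy--Schwarz inequality for two terms.
In this proof the reciprocals of the TEAP constants are summation weights.
Choosing them optimally gives \eqref{eq-best}, which requires no sign condition.

\end{document}
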